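\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ent}{Ent}

\title{Smaller Tensors for Invariant Networks on Graphs with Typed Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant neural networks approximate every continuous invariant function once their hidden tensors have enough indices. Rybin, Sun and Luo classified the linear layers for graphs with several node types. They conjectured that tensors of size $n$ suffice on a graph with $n$ nodes, and that $n$ can even be replaced by the size of the largest orbit. We prove that networks built from their layers are universal with tensors of size $n/10+o(n)$. The proof shows that every graph on $n$ nodes has Weisfeiler--Leman dimension at most $n/10+o(n)$, which improves the bound $0.15n+o(n)$ of Schneider and Schweitzer. We also settle the orbit conjecture. Tensors of size $1$ suffice if all orbits have at most three nodes, while orbits of four nodes can force size $n/75-o(n)$. For arbitrary permutation groups that preserve $m<n$ node types, we find the exact worst-case size, $\lceil (n-m)/2\rceil$.
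\end{abstract}

\section{Introduction}

A common way to build symmetry into a neural network is to make each linear layer equivariant. Such layers were classified in \cite{maron18} for the group of all node permutations. Rybin, Sun and Luo \cite{rsl} extended the classification to the permutations that preserve node types.

A list of layers does not say how many of them a network needs. A tensor of size $k$, meaning one with $k$ node indices, has $n^k$ entries, so the size needed for universal approximation appears in the exponent of the cost. The work \cite{rsl} asked whether the bound $n(n-1)/2$ of \cite{maron19} can be lowered for the automorphism group of a graph. Its Conjecture A proposes the bound $n$. Its Conjecture B proposes the size of the largest orbit.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Worst case on $n$ nodes & Earlier work & \textbf{This work}\\ \hline
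Tensor size for graphs, upper bound & $0.15n+o(n)$ \cite{ss,ppgn} & $0.1n+o(n)$\\ \hline
Weisfeiler--Leman dimension, upper bound & $0.15n+o(n)$ \cite{ss} & $0.1n+o(n)$\\ \hline
Tensor size for a fixed graph, lower bound & $2$ \cite{pal} & $n/75-o(n)$\\ \hline
Tensor size for a subgroup of $S_n$ & from $(n-2)/2$ to $n$ \cite{maron19,rav} & exactly $\lfloor n/2\rfloor$\\ \hline
\end{tabular}
\caption{The best earlier bounds known to us, and the new ones.}
\label{tab}
\end{table}

In Section \ref{sec:universal}, Theorem \ref{main}, we show that the layers of \cite{rsl} give universal networks with tensors of size $\frac1{10}\sum_j\max(n_j-2,0)+o(n)$, where $n_j$ is the number of nodes of type $j$. This follows from the same bound on the Weisfeiler--Leman dimension (Theorem \ref{wl}). In Section \ref{sec:fixed} we deduce a strong asymptotic form of Conjecture A (Corollary \ref{fixed}), solve the corresponding problem for arbitrary permutation groups (Theorem \ref{groups}), and find the orbit size at which Conjecture B fails (Theorem \ref{orbits}). Table \ref{tab} collects the results.

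Finally, we describe the relation to earlier work. Ravanbakhsh \cite{rav} proved that one hidden layer with a regular orbit is universal. This already implies Conjecture A as stated, because a tuple of $n$ distinct nodes has trivial stabilizer. It also shows that size $1$ suffices for image translations, for which \cite{rsl} obtained $2d-1$ on $d\times d$ images. Tensor networks simulate the Weisfeiler--Leman test \cite{ppgn}, and separation implies approximation \cite{chen}. The bounds to beat are therefore those on the Weisfeiler--Leman dimension: $n/4+o(n)$ by Kiefer and Neuen \cite{kn} and $0.15n+o(n)$ by Schneider and Schweitzer \cite{ss}.

Our upper bound follows the plan of \cite{ss}. That plan is to pass to coherent configurations with fibers of sublinear size, discard redundant fibers, pay for individualized nodes with a potential, and finish with the width of cubic graphs. The new part is a linear-algebraic treatment of all fiber sizes at once, which replaces their case analysis of small fibers.

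Our lower bound uses the gadgets of Cai, F\"urer and Immerman \cite{cfi}. Their theorem does not apply directly, since a layer for a fixed graph may use the exact orbits of its automorphism group on tuples. For these layers P\'al \cite{pal} recently gave a graph on $15$ nodes for which size $1$ is not enough.

\section{Preliminaries}

Let $H\le S_n$ act on $\R^{n^k\times a}$ by permuting the $k$ node indices simultaneously. The last index numbers the channels. An $H$-invariant network is a function
\[
F=\mathrm{MLP}\circ h\circ L_d\circ\sigma\circ\cdots\circ\sigma\circ L_1 .
\]
As in \cite{maron19}, the $L_i$ are affine $H$-equivariant maps, $h$ is an affine $H$-invariant map, and $\mathrm{MLP}$ is a multilayer perceptron. The activation $\sigma$ is a fixed continuous nonpolynomial function. Depth and numbers of channels are unrestricted. Size $k$ is \emph{universal} if networks with tensors of size at most $k$ approximate every continuous $H$-invariant function uniformly on compact sets.

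For inputs in $\R^n$, let $T(H)$ be the least universal size $k\ge1$. For a graph $G$ put $T(G)=T(\Aut G)$. If there are $n_j\ge1$ nodes of type $j$, the permutations preserving types form the group
\[
Y=S_{n_1}\times\cdots\times S_{n_m},\qquad n_1+\dots+n_m=n .
\]

Call a map \emph{$k$-computable} if it is a locally uniform limit of maps $L_d\circ\sigma\circ\cdots\circ\sigma\circ L_1$ with tensor sizes at most $k$. Outputs of size $0$ are invariants. This class is closed under further layers of size at most $k$. By the universal approximation theorem, it is closed under applying a continuous function to the channels at each tuple. It is also closed under concatenating channels: repeat entries along new axes to equalize sizes, and approximate the identity to equalize depths. So the $k$-computable invariants form an algebra. By the Stone--Weierstrass theorem,
\begin{equation}\label{sep}
\text{size $k$ is universal}\iff\text{the $k$-computable invariants separate the $H$-orbits.}
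\end{equation}

A \emph{colored graph} $X=(\Omega,c)$ assigns a color $c(u,v)$ to each ordered pair of nodes, with no color used both on and off the diagonal. Its \emph{fibers} are the classes of nodes $u$ with equal $c(u,u)$. Isomorphisms must preserve colors.

We use the bijective pebble game \cite{hella}. Write $X\equiv_k X'$ if there is a nonempty family of color-preserving partial bijections from $\Omega$ to $\Omega'$, called \emph{winning}, such that:
\begin{itemize}
\item each winning map has at most $k$ nodes in its domain, and its restrictions are winning;
\item for each winning $p$ with $|p|<k$ there is a bijection $f:\Omega\to\Omega'$ such that $p\cup\{u\mapsto f(u)\}$ is winning for all $u$.
\end{itemize}
Let $D(X)$ be the least $k\ge3$ for which $X\equiv_kX'$ implies $X\cong X'$. The Weisfeiler--Leman dimension of $X$ is at most $D(X)-1$ \cite{cfi,hella}. We write $t_+=\max(t,0)$. All implied constants are absolute.

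\section{Universality of Invariant Layers}\label{sec:universal}

A graph with node and edge features is a tensor in $\R^{n^2\times a}$. Our main result bounds the tensor size needed to approximate functions of such data.

\begin{theorem}\label{main}
Let $n\ge3$. For $S_{n_1}\times\cdots\times S_{n_m}$-invariant networks on $\R^{n^2\times a}$, there is a universal size that is at most
\begin{equation}\label{bound}
\frac1{10}\sum_{j=1}^m (n_j-2)_+\;+\;O\!\left(\min\left\{\max_j n_j,\ \frac{n\log\log n}{\log n}\right\}\right).
\end{equation}
In particular, size $n/10+o(n)$ is universal for all types and any number of channels.
\end{theorem}

The combinatorial content of the theorem is the following statement.

\begin{theorem}\label{wl}
If a colored graph $X$ on $n\ge3$ nodes has fibers of sizes $n_1,\dots,n_m$, then $D(X)$ is at most \eqref{bound}. In particular, every graph on $n$ nodes has Weisfeiler--Leman dimension at most $n/10+O(n\log\log n/\log n)$.
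\end{theorem}

Both proofs are in Appendix \ref{appA}. There are two main steps. In the first, we individualize a node whenever this lowers $\sum_j(n_j-2)_+$ by at least $10$. When no such node remains, each fiber interacts with at most three others, apart from isolated groups of five. A fiber with three neighbors then either lies in a triangle or has four nodes, all determined by any one of them.

In the second step we break the triangles. Neighbors of a fiber that do not interact with each other see orthogonal subspaces of the functions on that fiber. The smaller subspace can be fixed with as many nodes as its dimension, and the same potential pays for these nodes.

\section{Tensor Sizes for a Fixed Graph or Group}\label{sec:fixed}

We now turn to the two conjectures of \cite{rsl}. Theorem \ref{main} gives a bound in terms of the orbits.

\begin{corollary}\label{fixed}
If $G$ has $n\ge3$ nodes and $\Aut G$ has orbits of sizes $n_1,\dots,n_m$, then $T(G)$ is at most \eqref{bound}. In particular $T(G)\le n/10+o(n)$.
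\end{corollary}

\begin{proof}
Take the orbits as types, so that $\Aut G\le Y$ and all $Y$-equivariant layers are available. Send $x\in\R^n$ to the adjacency matrix of $G$ with $x$ written on its diagonal. This is an affine $\Aut G$-equivariant layer. Two such matrices lie in one $Y$-orbit exactly when the two vectors lie in one $\Aut G$-orbit. Apply Theorem \ref{main} and \eqref{sep}.
\end{proof}

Groups that do not come from graphs can need larger tensors. For them the worst case can be found exactly. The proof is in Appendix \ref{appA}.

\begin{theorem}\label{groups}
Let $n>m$. Every subgroup $H\le S_{n_1}\times\cdots\times S_{n_m}$ satisfies
\[
T(H)\le\left\lceil\frac{n-m}2\right\rceil\qquad\text{and}\qquad T(H)\le\lfloor\log_4|H|\rfloor+1 .
\]
The subgroup of even permutations attains the first bound for all $n_1,\dots,n_m$. It attains the second when all $n_j=2$. In particular $\max_{H\le S_n}T(H)=\lfloor n/2\rfloor$.
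\end{theorem}

Conjecture B would allow the sum in \eqref{bound} to be dropped. The next theorem shows that the conjecture holds up to orbit size three, and that a linear term is needed from size four on.

\begin{theorem}\label{orbits}
\textup{(a)} If every orbit of $\Aut G$ has at most three nodes, then $T(G)=1$.

\textup{(b)} For every large $n$ there is a connected graph $G$ on $n$ nodes whose orbits have at most four nodes and for which $T(G)\ge n/75-O(\log^2n)$.
\end{theorem}

Part (a) is proved in Appendix \ref{appA}, and part (b) below. We hide one flipped bit at one of many terminals. Each neuron is blind to the flip at more than half of the terminals, so any two neurons are blind at a common terminal. This lets the property pass through an arbitrary equivariant layer.

\begin{proof}[Proof of Theorem \ref{orbits}(b)]
Let $N$ be large and even. Lemma \ref{linked} gives a connected graph $\Lambda$ with $N$ vertices of degree three and $N/2$ vertices of degree two, called \emph{terminals}. After any $0.08N$ or fewer vertices are deleted, some component contains more than half of all terminals.

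Attach a dangling edge to each terminal, so that each vertex $v$ has a set $E(v)$ of three edges. The \emph{gadget} of $v$ consists of the four nodes $(v,a)$, where $a\in\mathbb F_2^{E(v)}$ has even weight. For each edge $e=vw$, join $(v,a)$ to $(w,b)$ if $a_e=b_e$. This graph has $6N$ nodes and minimum degree four.

Let $\mathcal C$ be the group of binary vectors $z$ on the edges, dangling ones included, that have even weight on every $E(v)$. It acts by the automorphisms $(v,a)\mapsto(v,a+z|_{E(v)})$. Conversely, consider an automorphism that preserves every gadget. For each edge $e=vw$ it preserves or swaps the two copies of $K_{2,2}$ over $e$, which defines $z_e$. The coordinate of a dangling edge is the sum of the other two at its terminal. So the automorphism belongs to $\mathcal C$.

Number the gadgets $1,\dots,3N/2$ in binary. For each bit position add a marker node, joined to all nodes of the gadgets with a $1$ in that position. Attach pendant paths of distinct positive lengths to the markers. The nodes of degree at most two are exactly the path nodes. Hence every automorphism fixes the paths and markers, and so preserves each gadget. The resulting graph $G$ has $\Aut G=\mathcal C$. By choosing $N$ and lengthening the longest path, we get exactly $n=6N+O(\log^2 n)$ nodes.

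Define $x\in\R^n$ by $x_{(t,a)}=a_e$ when $t$ is a terminal with dangling edge $e$, and by $0$ elsewhere. Let $x^t$ be obtained from $x$ by exchanging $0$ and $1$ on the gadget of $t$. Each $z\in\mathcal C$ is nonzero on an even number of dangling edges, as we see by adding the conditions at all vertices. So $x^t$ is not in the orbit of $x$.

For a tuple $I$ of at most $0.08N$ nodes, delete from $\Lambda$ the vertices whose gadgets meet $I$. Let $L(I)$ be the set of terminals in the component that contains more than half of them. This set depends only on the orbit of $I$. Distinct $t,t'\in L(I)$ are joined by a path in that component. The path and its two dangling edges give an element of $\mathcal C$ that fixes $I$ and sends $x^t$ to $x^{t'}$.

Take a network with tensor sizes at most $0.08N$. We claim that each of its intermediate tensors $f$ satisfies
\begin{equation}\label{blind}
f(x)_I=f(x^t)_I\qquad\text{for all $I$ and all }t\in L(I).
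\end{equation}
This holds for the input, because $I$ misses the gadget of $t$. Activations preserve it. Suppose it holds for $f$, and apply an equivariant layer. On input $y$, an output entry at $I$ is a constant plus a sum of terms
\[
\lambda(y)=\sum_{J\in O}W_{IJ}\,f(y)_J ,
\]
one for each channel of $f$ and each orbit $O$ of tuples. Each $\lambda$ is invariant under the stabilizer of $I$. The sets $L(I)$ and $L(O)$ each contain more than half of the terminals, so they share some $t'$. Then $\lambda(x)=\lambda(x^{t'})$ by \eqref{blind}, and $\lambda(x^{t'})=\lambda(x^t)$ for all $t\in L(I)$ by invariance. This proves the claim.

For the invariant layer $I$ is empty, so the network takes the same value at $x$ and at every $x^t$. Therefore $T(G)>0.08N$.
\end{proof}

\section{Conclusion}

Networks built from layers that respect node types are universal on graph data with tensors of size $n/10+o(n)$, and the same bound holds for the Weisfeiler--Leman dimension. For a fixed graph, no bound in terms of the largest orbit alone is possible. For general permutation groups the worst case is now known exactly. For graphs we have not determined the optimal constant: the maximum of $T(G)$ lies between $n/75-o(n)$ and $n/10+o(n)$.

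\appendix

\section{Proofs of Main Theorems}\label{appA}

Identify a color $r$ with the set of pairs that carry it, and let $A_r$ be its $0/1$ matrix. A colored graph is \emph{coherent} if the span $\mathcal A$ of the $A_r$ is closed under products and transposition. We use the following standard facts \cite{cfi,hella,ss}.
\begin{itemize}
\item In a coherent $X$, each color $r$ lies in $R\times B$ for some fibers $R,B$. All nodes of $R$ have the same number of outgoing pairs of color $r$, called the \emph{valency} of $r$. The transpose of a color is a color.
\item Every colored graph has a coarsest coherent refinement, its \emph{closure}. The colors of the closure are definable in counting logic with three variables, so winning maps preserve them when $k\ge3$.
\item If $X$ is coherent and $X\equiv_3X'$, then $X'$ is coherent and its matrices $A'_r$ have the same multiplication table.
\end{itemize}

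To \emph{individualize} a set $S$ of nodes is to give each of them its own diagonal color and take the closure. Denote the result by $X_S$. Our potential is
\[
\Phi(X)=\sum_{\text{fibers }R}(|R|-2)_+ .
\]
It does not increase when fibers are split or nodes are deleted.

Let $X$ be coherent. Its \emph{quotient graph} $Q$ has the fibers as vertices. Distinct fibers $R,B$ are adjacent if $R\times B$ contains at least two colors. A \emph{center} is a fiber with exactly three neighbors, no two of them adjacent.

The \emph{$S$-profile} of a node $u$ consists of its fiber and the colors $c(z,u)$ for $z\in S$. The set $S$ \emph{cuts} a pair of distinct fibers $R,B$ if, for $u\in R$ and $b\in B$, the color $c(u,b)$ depends only on the $S$-profiles of $u$ and $b$. Enlarging $S$ preserves this property. Nonadjacent fibers are cut by the empty set.

Fix a fiber $R$. For a color $r\subseteq R\times B$, let $\bar A_r$ be the $R\times B$ block of $A_r$ with its mean entry subtracted from every entry. Its row and column sums vanish. Extended by zeros, it belongs to $\mathcal A$. For a nonempty set $\mathcal B$ of neighbors of $R$, let $W(\mathcal B)\subseteq\R^R$ be the span of the columns of all $\bar A_r$ with $r\subseteq R\times B$ and $B\in\mathcal B$. This space is nonzero and orthogonal to the constants.

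Part (b) of the next lemma is a linear-algebraic form of \cite[Theorem 3.9]{ss}.

\begin{lemma}\label{subspace}
\textup{(a)} The orthogonal projection $\Pi$ onto $W(\mathcal B)$ belongs to $\mathcal A$.

\textup{(b)} If $\mathcal B$ and $\mathcal B'$ are disjoint and no edge of $Q$ joins them, then $W(\mathcal B)\perp W(\mathcal B')$ and $|R|$ is not prime.

\textup{(c)} Some set $S\subseteq R$ of $\dim W(\mathcal B)$ nodes cuts the pair $R,B$ for every $B\in\mathcal B$.
\end{lemma}

\begin{proof}
(a) The symmetric matrix $\sum_r\bar A_r\bar A_r^{\top}\in\mathcal A$ has range $W(\mathcal B)$. So $\Pi$ is a polynomial in this matrix.

(b) Take $r\subseteq R\times B$ and $r'\subseteq R\times B'$ with $B\in\mathcal B$ and $B'\in\mathcal B'$. The matrix $\bar A_r^{\top}\bar A_{r'}\in\mathcal A$ is constant on $B\times B'$, since this set is a single color. Its row sums vanish, so it is zero. This proves orthogonality.

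Let $U,U'\subseteq R$ be the supports of a nonzero column of $A_r$ and of $A_{r'}$. They are nonempty proper subsets. Orthogonality gives $|U||U'|=|R||U\cap U'|$, which is impossible for prime $|R|$.

(c) Choose $S$ so that the vectors $\Pi e_z$, $z\in S$, form a basis of $W=W(\mathcal B)$. Since $w_z=\langle w,\Pi e_z\rangle$ for $w\in W$, a vector in $W$ is determined by its entries on $S$.

Suppose $u,\tilde u\in R$ have equal $S$-profiles. By (a), $\Pi e_u$ and $\Pi e_{\tilde u}$ agree on $S$, so they are equal. Hence $w_u=w_{\tilde u}$ for every $w\in W$. Applied to the columns of the $\bar A_r$, this gives $c(u,b)=c(\tilde u,b)$ for all $b\in B$.

Suppose $b,\tilde b\in B$ have equal $S$-profiles. Their columns in each $\bar A_r$ lie in $W$ and agree on $S$, so they are equal. Thus $c(\tilde u,b)=c(\tilde u,\tilde b)$.
\end{proof}

Call a coherent $X$ \emph{reduced} if no color between distinct fibers has valency $1$, and $\Phi(X)-\Phi(X_{\{v\}})\le9$ for every node $v$.

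\begin{lemma}\label{structure}
Let $X$ be reduced. Every fiber with a neighbor has at least four nodes. Every component of $Q$ is $K_5$ or has maximum degree at most three. Every center has four nodes, and all colors inside it have valency $1$.
\end{lemma}

\begin{proof}
Let $R$ have a neighbor, and let $v\in R$. The colors $c(v,\cdot)$ split a fiber $B$ into parts whose sizes $a_1,\dots,a_t$ are the valencies of the colors in $R\times B$. If $|B|\ge2$, this split lowers $\Phi$ by
\[
|B|-2-\sum_i(a_i-2)_+=\sum_i\min(a_i,2)-2 .
\]
The fibers of $X_{\{v\}}$ refine these parts. For a neighbor $B$ of $R$ we have $t\ge2$ and all $a_i\ge2$. So $|B|\ge4$, and $B$ contributes at least $2$. By symmetry $|R|\ge4$.

Give a color of valency $a$ the weight $\min(a,2)$. Let $\omega$ be the total weight of the off-diagonal colors inside $R$. The split of $R$ itself contributes $\omega-1$, so
\begin{equation}\label{gain}
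2\deg R+\omega-1\le9 .
\end{equation}
As $|R|\ge4$, we have $\omega\ge2$, and $\omega\ge3$ if $R$ has at least two off-diagonal colors. In particular all degrees are at most four.

Suppose $R$ has $\ell$ pairwise nonadjacent neighbors. By Lemma \ref{subspace}, their projections and the projection onto the constants are $\ell+1$ linearly independent symmetric matrices in $\mathcal A$, supported on $R\times R$. So the off-diagonal colors inside $R$ form at least $\ell$ classes $r\cup r^{\top}$.

If $\deg R=4$, then \eqref{gain} forces $\omega=2$. Hence $R$ has only one off-diagonal color, and its neighbors are pairwise adjacent. With $R$ they form a $K_5$, which is a component because no degree exceeds four.

If $R$ is a center, it has at least three classes, of total weight $\omega\le4$. Two of them therefore have weight $1$, and these are two distinct involutions of $R$. The colors of valency $1$ inside $R$ are permutations. They form a group, since the product of two of them is a permutation matrix of $R$ that lies in $\mathcal A$. This group has even order at least four, so it contributes at least $3$ to $\omega$. No color of weight $2$ can then occur. Thus $|R|=\omega+1\le5$ is the order of the group, and $|R|=4$.
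\end{proof}

We use the following theorem of Fomin and H{\o}ie \cite{fh}: for each $\varepsilon>0$ and all sufficiently large $N$, every graph with $N$ vertices and maximum degree at most three has pathwidth at most $(1/6+\varepsilon)N$. It follows that for every $N$ such a graph has a tree decomposition with bags of size at most $N/5+O(1)$.

\begin{lemma}\label{reduced}
If $X$ is reduced and its fibers have at most $M$ nodes, then $D(X)\le\Phi(X)/10+7M+O(1)$.
\end{lemma}

\begin{proof}
Define \emph{blocks} as the vertex sets of the components that remain when all edges lying in no triangle are removed from $Q$. By Lemma \ref{structure}, a block is a single fiber, a triangle, $K_4$ minus an edge, $K_4$ or $K_5$. At most three edges of $Q$ leave a block. If three do, the block is a center, or a triangle with one leaving edge at each fiber.

\emph{The procedure.} We maintain a set $S$ of nodes, a spanning subgraph $Q'$ of $Q$, and a set $Z$ of \emph{active} fibers. At the start $S=\emptyset$, $Q'=Q$, and all fibers are active. Two active fibers are \emph{linked} if a path of $Q'$ with no active interior vertex joins them. For $P\subseteq Z$, let $\partial P$ be the set of fibers in $Z\setminus P$ linked to a member of $P$. Besides enlarging $S$, we allow two operations:
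\begin{itemize}
\item delete from $Q'$ an edge that is cut by $S$;
\item \emph{retire}, that is, remove from $Z$, a set $P$ with $|P|\le5$ and $|\partial P|\le2$.
\end{itemize}

Every component of $Q'-Z$ has at most two active neighbors at all times. Indeed, deleting edges preserves this, and a component created by retiring $P$ has its active neighbors in $\partial P$. We will use two facts about a set $P\subseteq Z$.

(i) Each edge of $Q'$ leaving $P$ leads to at most one member of $\partial P$, either directly or through a component of $Q'-Z$.

(ii) No operation increases $|\partial P|$ while $P$ stays active. This is clear for deletions. Retiring $P'$ can create only a link between the two members of $\partial P'$. If $P$ contains one of them, then $\partial P$ gains at most one fiber and loses at least one.

We repeatedly apply the first applicable rule below. Each rule retires whole blocks, and deletes only edges at fibers that it retires. The \emph{value} of a fiber $R$ is $(|R|-2)_+$.

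\emph{Rule 0.} Retire an active block $P$ with $|\partial P|\le2$.

If Rule 0 does not apply, then by (i) each active block is a center or a triangle, and its three leaving edges lead to three distinct active fibers.

\emph{Rule 1.} Suppose a center $R$ is linked to a fiber of a triangle $\Delta$. It is linked to only one fiber of $\Delta$, so it is also linked to another block $P$. Add one node $z\in R$ to $S$. This cuts all three edges at $R$. To see this, let $u\in R$ and $r=c(z,u)$. Since $r$ has valency $1$, we have $A_{r'}(u,b)=(A_rA_{r'})(z,b)$ for every color $r'$. So $r$ and $c(z,b)$ determine $c(u,b)$.

Delete the three edges and retire $R$. Both $\partial\Delta$ and $\partial P$ have lost $R$, so by (ii) we can retire $\Delta$ and $P$ too. We have added one node to $S$ and retired at least five fibers, of total value at least $10$.

\emph{Rule 2.} Otherwise, suppose an active triangle exists. Among all fibers of active triangles choose one, $R$, of least size $s$. Let $\{R,R_1,R_2\}$ be its block, and let $B$ be its third neighbor in $Q$. The edge $RB$ leads to an active fiber $R'$. As Rule 1 does not apply, $R'$ lies in another triangle $\Delta'$.

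The fiber $B$ is outside the block of $R$, so it is adjacent to neither $R_1$ nor $R_2$. By Lemma \ref{subspace}(b), $s\ne5$, and $W(\{B\})$ and $W(\{R_1,R_2\})$ are orthogonal subspaces of a space of dimension $s-1$. By Lemma \ref{subspace}(c), at most $\lfloor(s-1)/2\rfloor$ nodes cut either $RB$ or both $RR_1$ and $RR_2$. Add these nodes to $S$ and delete the corresponding edges.

Now $\partial\{R\}$ is $\{R_1,R_2\}$ in the first case and $\{R'\}$ in the second. Retire $R$. In neither case does this create a new link. The boundaries of $\{R_1,R_2\}$ and of $\Delta'$ each had three members before the rule began, and each has lost $R$. By (ii) we can retire both sets. The six retired fibers have total value at least
\[
6(s-2)\ge10\left\lfloor\frac{s-1}2\right\rfloor .
\]
For $s=4$ and $s=6$ this reads $12\ge10$ and $24\ge20$. For $s\ge7$ it follows from $6s-12\ge5s-5$.

\emph{The decomposition.} When no rule applies, all active fibers are centers, of value $2$ each. Every rule retired at least $10$ units of value per node added to $S$. Hence
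\begin{equation}\label{budget}
10|S|+2|Z|\le\Phi(X).
\end{equation}
By (i), the graph of links on $Z$ has maximum degree at most three. Take a tree decomposition of it with bags of size at most $|Z|/5+O(1)$.

Keep the final $Q'$ fixed, and reactivate the retired fibers one at a time in reverse order. A fiber that was retired in a set $P$ is then linked only to members of $P\cup\partial P$, with $\partial P$ taken at the time of retirement, because later edge deletions can only destroy links. So it has at most six linked fibers. These were pairwise linked just before it was reactivated, so they lie in a common bag. Attach to that bag a new one, consisting of them and the reactivated fiber. In the end we have a tree decomposition of $Q'$ in which every new bag has at most seven fibers.

All pairs of fibers that are nonadjacent in $Q'$ are cut by $S$. Apply Lemma \ref{tree}, where $P_R$ is a single node for the centers in the final $Z$, and $P_R=R$ for the other fibers. It gives
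\[
D(X)\le|S|+|Z|/5+7M+O(1),
\]
and \eqref{budget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wl}]
We first show that the bound of Lemma \ref{reduced}, with the same constant, holds for every coherent $X$ whose fibers have at most $M$ nodes:
\begin{equation}\label{small}
D(X)\le\Phi(X)/10+7M+O(1).
\end{equation}
Use induction on $|\Omega|+\Phi(X)$. If a color between distinct fibers has valency $1$, delete a fiber by Lemma \ref{reductions}(b). If $\Phi(X_{\{v\}})\le\Phi(X)-10$ for some $v$, use $D(X)\le1+D(X_{\{v\}})$ from Lemma \ref{reductions}(a). Otherwise $X$ is reduced. This proves \eqref{small}. Applied to the closure of a colored graph, it gives the theorem with error term $O(\max_jn_j)$.

For the other error term, let $n$ be large and put $d=\lfloor\log n/(4\log\log n)\rfloor$, so that $d^{2d}\le\sqrt n$. Pass to the closure and apply Zemlyachenko's valency reduction \cite{zkt}, as follows. While some $R\times B$ (possibly with $R=B$) contains two colors of valency greater than $d$, individualize a node of $R$. Each step lowers $\sum_B(|B|-d)_+$ by at least $d$, so there are at most $n/d$ steps. Let $X^*$ be the result.

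Call a color of $X^*$ \emph{thick} if it or its transpose has valency greater than $d$. Each $R\times B$ contains at most one thick color. Indeed, suppose $r,r'$ are two of them, with $|r|\le|r'|$. Valencies in $R\times B$ are proportional to sizes. So either $r$ and $r'$, or their two transposes, both have valency greater than $d$, a contradiction.

Join two distinct nodes if their color is not thick, and let $C$ be a component of this graph. Choose a maximal set $S\subseteq C$ with pairwise distances greater than $2d$. If $|S|\ge2$, the balls of radius $d$ around its nodes are disjoint and have more than $d$ nodes each. So $|S|\le1+n/d$.

Every node of $C$ is the end of a walk of length at most $2d$ from some $z\in S$. For a fixed $z$ and a fixed sequence of colors along the walk, there are at most $d^{2d}$ possible ends. They form a union of fibers of $X^*[C]_S$. So these fibers have at most $\sqrt n$ nodes. By Lemma \ref{reductions}(a),(c) and \eqref{small},
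\[
D(X)\le\frac nd+1+\Bigl(1+\frac nd\Bigr)+\frac{\Phi(X)}{10}+7\sqrt n+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
This deduction follows the ideas of \cite{ppgn,chen}. For an input $x$, let $X(x)$ color the pair $(u,v)$ by the vector $x_{uv}$, the types of $u$ and $v$, and whether $u=v$. Then $X(x)\cong X(x')$ exactly when $x'\in Yx$. The fibers of $X(x)$ refine the types. By Theorem \ref{wl} and \eqref{sep}, it suffices to prove the following for $k\ge3$: if no $k$-computable invariant separates $x$ and $x'$, then $X(x)\equiv_kX(x')$.

For $k$-tuples write $I\sim I'$ if $f(x)_I=f(x')_{I'}$ for all $k$-computable $f$ with output size $k$. There are finitely many pairs of tuples, so a single $f$ with enough channels decides this relation. The colors of all pairs of entries of $I$ are given by an affine equivariant layer. So if $I\sim I'$, then $I\mapsto I'$ is a color-preserving partial bijection.

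For every continuous $\psi$, the sum $\sum_I\psi(f_I)$ is a $k$-computable invariant. Hence some pair $I\sim I'$ exists. Let $I[j\leftarrow u]$ be $I$ with its $j$th entry replaced by $u$. The tensor $I\mapsto\sum_u\psi(f_{I[j\leftarrow u]})$ is also $k$-computable. So if $I\sim I'$, the multisets of values $f(x)_{I[j\leftarrow u]}$ and $f(x')_{I'[j\leftarrow u]}$ over all $u$ agree. This gives a bijection $g$ with $I[j\leftarrow u]\sim I'[j\leftarrow g(u)]$ for all $u$.

A restriction of $I\mapsto I'$ to fewer than $k$ nodes leaves some position $j$ unneeded. So the restrictions of these maps form a winning family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{groups}]
A monomial in at most $2k$ distinct variables can be written as $p(x_I)q(x_J)$ for two $k$-tuples $I,J$. The tensors $U_{I'}=p(x_{I'})$ and $V_{J'}=q(x_{J'})$ are $k$-computable. The matrix $W_{I'J'}=|\{h\in H:hI=I',\ hJ=J'\}|$ is an equivariant layer. Hence
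\[
\sum_{h\in H}p(x_{hI})q(x_{hJ})=\sum_{I'}U_{I'}(WV)_{I'}
\]
is $k$-computable. Suppose no $k$-computable invariant separates $x$ and $y$. Then on every set of at most $2k$ coordinates, the uniform measures on $Hx$ and $Hy$ have the same moments. Having finite support, they have the same marginals there.

If $2k\ge n-m$, take the set that omits one node of each type. Some point $hx$ agrees with $y$ on this set. The sums of the coordinates over each type also agree, so $hx=y$. This proves the first bound.

For the second bound we use a counting fact familiar from edge reconstruction and null designs \cite{muller,fp}. If a nonzero signed measure with finite support has zero marginals on all sets of at most $r$ coordinates, then it is positive at $2^r$ or more points. For $r=0$ this holds because the total mass is zero. For $r\ge1$, choose a coordinate that takes two values on the support. The two corresponding slices are nonzero and have zero marginals on all sets of at most $r-1$ coordinates, so induction applies to both.

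If $Hx\ne Hy$, apply this fact to the difference of the two uniform measures. It gives $|H|\ge|Hx|\ge4^k$, which proves the second bound.

For sharpness we adapt the argument for $A_n$ in \cite{maron19}. Let $H=Y\cap A_n$ and $2k<n-m$. A tuple of length at most $2k$ misses two nodes of one type, so a transposition in $Y$ fixes it. Thus $H$ and $Y$ have the same orbits on such tuples, and the same layers of size at most $k$. Every such network is $Y$-invariant. It cannot separate a vector with distinct entries from its image under a transposition in $Y$, although these lie in different $H$-orbits.

Finally, if all $n_j=2$, then $|H|=2^{m-1}$ and both bounds equal $\lceil m/2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orbits}(a)]
The bipartite graph between two orbits is biregular. As both sides have at most three nodes, it is empty, complete, a perfect matching, or the complement of one. If it is neither empty nor complete, it defines an equivariant bijection between the orbits. Group the orbits into classes connected by these bijections. Orbits in different classes are joined completely or not at all. So $\Aut G$ is the direct product of its restrictions to the classes, and it suffices to separate inputs on each class.

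Fix an orbit $O$ in a class. The restricted group acts faithfully on $O$, either regularly or as $S_3$. For $u\in O$ put $\xi_x(u)=(x_{\beta(u)})_\beta$, where $\beta$ runs over all equivariant bijections from $O$ to orbits of the class. Extended by zero outside $O$, this is a layer of size $1$. The $1$-computable invariants $\sum_{u\in O}\psi(\xi_x(u))$ determine the multiset of the $\xi_x(u)$.

Suppose $x$ and $y$ give equal multisets. In the regular case, $\xi_x(u)=\xi_y(gu)$ for some $u$ and some group element $g$, and the nodes $\beta(u)$ exhaust the class. In the case of $S_3$, some $g$ satisfies $\xi_x(u)=\xi_y(gu)$ for all $u\in O$. In both cases $x_v=y_{gv}$ throughout the class. Apply \eqref{sep}.
\end{proof}

\section{Supplementary Lemmas}\label{appB}

The first two lemmas are versions of standard pebble game arguments. Part (b) of the first is \cite[Lemma 3.3]{ss}.

\begin{lemma}\label{reductions}
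\textup{(a)} For every colored graph $X$ and set $S$ of nodes, $D(X)\le|S|+D(X_S)$.

\textup{(b)} Let $X$ be coherent, and let $R\ne B$ be fibers such that a color in $R\times B$ has valency $1$. Then $X-B$ is coherent and $D(X)\le D(X-B)$.

\textup{(c)} Let $X$ be coherent. Let $\mathcal T$ be a set of colors, closed under transposition, with at most one color in each $R\times B$. Join two distinct nodes if their color is not in $\mathcal T$. Then $D(X)\le1+\max_C D(X[C])$, where $C$ runs over the components of this graph.
\end{lemma}

\begin{proof}
(a) Put $k=D(X_S)$ and let $X\equiv_{|S|+k}X'$. Fix a winning map $p_0$ with domain $S$. The maps $p$ with $|p|\le k$ for which $p\cup p_0$ is winning show that $X_S\equiv_kX'_{p_0(S)}$. These are therefore isomorphic, and so are $X$ and $X'$.

(b) Deleting a fiber preserves coherence. Put $k=D(X-B)$ and let $X\equiv_kX'$. Winning maps preserve fibers, so $X-B\equiv_kX'-B'$. Let $\pi$ be an isomorphism between these two.

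The given color $r$ is a surjection $\beta:R\to B$ in $X$, and a surjection $\beta':R'\to B'$ in $X'$. For $u\in R$ and any node $w$, we have $A_{r'}(\beta u,w)=(A_rA_{r'})(u,w)$. So $c(u,w)$ determines $c(\beta u,w)$, by the same rule in $X$ and $X'$. Using this twice, $c(u,\tilde u)$ determines $c(\beta u,\beta\tilde u)$, and in particular whether $\beta u=\beta\tilde u$. Hence $\pi(\beta u)=\beta'(\pi u)$ is well defined and extends $\pi$ to an isomorphism $X\to X'$.

(c) Put $k=\max_CD(X[C])$ and let $X\equiv_{k+1}X'$. Define components in $X'$ by the same colors. Winning maps preserve whether two nodes lie in one component, since one node can be kept in place while two further pebbles follow a path, in either graph.

Let $v\mapsto v'$ be winning, with $v\in C$ and $v'\in C'$. The maps $p$ from $C$ to $C'$ with $|p|\le k$ for which $p\cup\{v\mapsto v'\}$ is winning show that $X[C]\equiv_kX'[C']$. So $X[C]\cong X'[C']$. The bijection for the empty map thus sends every node to a node with an isomorphic component. Hence each isomorphism type of component occurs equally often in $X$ and $X'$. Between components the fibers determine the color, so isomorphisms of the components combine to one of $X$ and $X'$.
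\end{proof}

\begin{lemma}\label{tree}
Let $X$ be coherent. Let $Q'$ be a graph on its fibers such that $S$ cuts all nonadjacent pairs. For each fiber $R$, let $P_R\subseteq R$ be a nonempty set such that the nodes of $R$ have distinct $P_R$-profiles. If $Q'$ has a tree decomposition in which $\sum_R|P_R|\le w$ over each bag, then $D(X)\le|S|+w+2$.
\end{lemma}

\begin{proof}
Let $X\equiv_{|S|+w+2}X'$ and fix a winning map $p_0$ with domain $S$. Root the tree. For each bag choose a winning extension of $p_0$ to the sets $P_R$ of that bag, by restricting the map of the parent to $S$ and the shared sets and then extending it. The bags containing a fiber $R$ are connected, so their maps agree on $P_R$.

Let $u\in R$, and take a bag containing $R$. The bijection supplied by the game for this bag preserves $P_R$-profiles. So exactly one node $\pi(u)$ of $X'$ has the profile of $u$ with respect to the image of $P_R$. This node does not depend on the bag, and every winning extension of the bag's map to $u$ sends $u$ to $\pi(u)$. Two more nodes can be added to the map of any bag. Hence $\pi$ preserves $S$-profiles, and it preserves $c(u,b)$ whenever the fibers of $u$ and $b$ share a bag.

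If the fibers of $u$ and $b$ share no bag, then $S$ cuts them. Extend $p_0$ to a winning map that sends some $\tilde u,\tilde b$ to $\pi(u),\pi(b)$. Then $\tilde u,\tilde b$ have the same $S$-profiles as $u,b$, so
\[
c(u,b)=c(\tilde u,\tilde b)=c'(\pi(u),\pi(b)).
\]
Thus $\pi$ preserves all colors. It is injective because diagonal colors are used only on the diagonal, so it is an isomorphism.
\end{proof}

The last lemma produces a linked set in the sense of Reed \cite{reed}, by the first moment method of Bollob\'as \cite{boll}.

\begin{lemma}\label{linked}
For every large even $N$ there is a connected graph $\Lambda$ with $N$ vertices of degree three and $N/2$ terminals of degree two, with the following property. For each set $A$ of at most $0.08N$ vertices, some component of $\Lambda-A$ contains more than $N/4$ terminals.
\end{lemma}

\begin{proof}
Consider the pairing model for cubic graphs on $N$ vertices. The expected number of sets of $\alpha N$ vertices with exactly $3qN$ boundary edges is
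\[
\binom N{\alpha N}\binom{3\alpha N}{3qN}\binom{3(1-\alpha)N}{3qN}(3qN)!\,
\frac{(3(\alpha-q)N-1)!!\,(3(1-\alpha-q)N-1)!!}{(3N-1)!!}
\]
when the parities allow it, and zero otherwise. By Stirling's formula this is at most $N^{O(1)}e^{Ng(\alpha,q)}$, where
\[
g(\alpha,q)=\tfrac32\Ent(\alpha-q,\,q,\,q,\,1-\alpha-q)-2\Ent(\alpha,1-\alpha)
\]
and $\Ent$ is the entropy with natural logarithms.

Let $0.3\le\alpha\le0.5$ and $q\le2/75$. In this range $g$ increases with $q$. Put $u=1/2-\alpha\le0.2$. At $q=2/75$, the inequalities $z\le\artanh z\le z/(1-z^2)$ give
\[
\frac{\partial g}{\partial\alpha}=3\artanh\frac{150u}{71}-4\artanh 2u\le7.8u-8u\le0 .
\]
Hence $g\le g(0.3,2/75)=1.22121\ldots-1.22172\ldots<0$.

A random pairing is simple with probability bounded away from zero, and a random simple cubic graph is $3$-connected with probability tending to one \cite{wormald}. So there is a $3$-connected cubic graph $\Lambda_0$ in which every set of between $0.3N$ and $0.7N$ vertices has more than $0.08N$ boundary edges. By Petersen's theorem it has a perfect matching. Subdivide each matching edge by a terminal to obtain $\Lambda$.

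Write $\|U\|$ for the number of vertices of $\Lambda_0$ in a set $U$. Let $P$ be a union of components of $\Lambda-A$. Choose $U$ with $P\subseteq U\subseteq P\cup A$ and with as few boundary edges as possible. Every boundary edge meets $A$. No vertex of $A$ meets two of them, since moving it to the other side would shrink the boundary. So $U$ has at most $0.08N$ boundary edges, and the same holds for its trace in $\Lambda_0$. Therefore $\|U\|\notin[0.3N,0.7N]$.

In particular no such $P$ has $0.3N\le\|P\|\le0.6N$. Adding components one at a time, we see that some component $C$ has $\|C\|\ge0.3N$. Now let $P$ be the union of all other components. Then $U$ misses $C$, so $\|U\|\le0.7N$, and hence $\|P\|\le\|U\|<0.3N$.

At most $|A|$ terminals lie in $A$ or have a neighbor in $A$, because the subdivided edges form a matching. Every other terminal outside $C$ has both neighbors in $P$, and there are fewer than $0.15N$ of these. So $C$ contains more than $N/2-0.23N>N/4$ terminals.
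\end{proof}

\end{document}
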